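\documentclass[runningheads]{llncs}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,booktabs}

\def\CTVM{{\mathsf{CTVM}}}
\def\IM{{\mathsf{IM}}}
\def\IC{{\mathsf{IC}}}
\def\BCT{{\mathsf{BCT}}}
\def\IVM{{\mathsf{IVM}}}
\def\TIVM{{\mathsf{TIVM}}}
\def\IGA{{\mathsf{IGA}}}
\def\OPT{{\mathsf{OPT}}}
\def\eE{{\mathbb E}}
\def\eB{{\mathbb B}}
\def\hB{{\hat{\mathbb B}}}

\begin{document}

\title{Cost-aware Targeted Viral Marketing:\\ A Short Proof with One Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cost-aware Targeted Viral Marketing: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
Cost-aware Targeted Viral Marketing ($\CTVM$) asks for an affordable set of seeds whose influence brings the largest expected benefit. Pham, Duong and Thai stated that a $(1-1/\sqrt e-\epsilon)$-approximation can be found with probability $1-\delta$ from $O(\frac{\rho n\log(M/\delta)}{\epsilon^2\OPT})$ importance samples in expectation. We give a short proof, with an explicit constant. The ratio follows from one supermartingale that compares a poor seed set directly with the optimum, and the number of samples follows from Wald's identity. No confidence interval, estimate of $\OPT$ or union bound over rounds is needed. The original stopping rule has to be corrected: we show that, as printed, it can fail with probability one.
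\keywords{Viral Marketing \and Stopping Rule \and Approximation Algorithm}
\end{abstract}

\section{Introduction}

A viral marketing campaign pays a few members of a social network and relies on them to reach the others. Kempe {\em et al.} \cite{kempe} modelled the choice of these seeds as Influence Maximization ($\IM$). Borgs {\em et al.} \cite{borgs} reduced $\IM$ to covering random samples. The main difficulty in their approach is that the right number of samples depends on the unknown optimal value $\OPT$. Tang {\em et al.} \cite{imm} first compute a lower bound on $\OPT$; Chen \cite{chen} later repaired their treatment of the random sample size. OPIM-C \cite{opim} doubles two independent collections of samples until a lower and an upper confidence bound are close enough. Recently, Zhang \cite{zhang} obtained nearly linear running time, choosing the sample size in an independent preliminary phase.

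Nguyen {\em et al.} \cite{bct} added node costs and benefits. For the resulting $\CTVM$ problem they proposed $\BCT$, which samples until the greedy solution covers a prescribed number of samples. Pham {\em et al.} \cite{ivm} brought the importance samples of \cite{skis} to $\CTVM$. The main result on their algorithm $\IVM$ (Theorems 2 and 3 of \cite{ivm}) is a ratio of $1-1/\sqrt e-\epsilon$ with probability $1-\delta$ and, for $\delta<1/2$, an expected number of samples
\begin{equation}\label{eq:target}
O\Big(\frac{\rho\,\Gamma\log(M/\delta)}{\epsilon^2\,\OPT}\Big).
\end{equation}
Here $M$ bounds the number of feasible sets, $\rho$ is the saving due to importance sampling, and $\Gamma$ is the total benefit. (The proof in \cite{ivm} works with $\Gamma$ and then replaces it by the number of nodes $n$, which is valid when benefits are at most $1$.)

The analyses known to us control the estimation errors of the candidate and of the optimum separately, and then need a further argument to tie the sample size to $\OPT$. In this paper we avoid both steps. For each poor seed set we define a product of independent factors of mean at most one, which has to become large before that set can be returned. Ville's inequality says that this is unlikely ever to happen, so the time of stopping plays no role. Our contributions are as follows.
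\begin{itemize}
\item We prove the ratio $1-1/\sqrt e-\epsilon$ and the bound \eqref{eq:target}, for arbitrary costs and benefits (Theorems \ref{thm:ratio} and \ref{thm:samples}). The only external tool is Ville's inequality. The algorithm keeps the samples, the greedy subroutine and the doubling of $\IVM$, with a corrected stopping rule.
\item We show that a correction is unavoidable, because the ratio claimed for the printed $\IVM$ is false (Proposition \ref{prop:false}). Our proof also covers $\IVM$ with its own test, once its parameters are corrected (Corollary \ref{cor:ivm}).
\item We include a short proof of the greedy ratio $1-1/\sqrt e$ (Lemma \ref{lem:greedy}). For this ratio, \cite{ivm} cites Khuller {\em et al.} \cite{kmn}, whose argument has a gap that was closed by Tang {\em et al.} \cite{tang21}.
\end{itemize}

Most ingredients are borrowed. Stopping when a running sum reaches a threshold, and counting the samples by Wald's identity, is the method of Dagum {\em et al.} \cite{dklr}; $\BCT$ is the closest earlier rule of this kind. Products used as sequential tests go back to Ville \cite{ville} and Wald \cite{wald}; see also \cite{betting}. Lemma \ref{lem:est} is from \cite{skis,ivm}. Lemma \ref{lem:greedy} sets aside one optimal node, as in \cite{ck}, and uses the interpolation and the density inequality of Feldman {\em et al.} \cite{fns}, who reach $0.427$ with more work. The step we have not seen in earlier analyses of reverse sampling is to put the candidate and the optimum into the same product.

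\noindent\textbf{Organization.} Section 2 fixes the model and Section 3 describes the samples. Section 4 contains the algorithm and its analysis. Section 5, on which the main proof does not depend, examines the printed $\IVM$. Section 6 concludes.

\section{Model and Problem Definitions}

A network is a directed graph $G=(V,E)$ without loops, with $n$ nodes and a probability $p(u,v)$ on each edge. We use the Independent Cascade ($\IC$) model in its live-edge form \cite{kempe}. Each edge $(u,v)$ is \emph{live} independently with probability $p(u,v)$, and a seed set $S$ activates all nodes that it reaches along live edges, including its own members. Node $u$ has a cost $c(u)\ge0$ and a benefit $b(u)\ge0$. We write $c(S)=\sum_{u\in S}c(u)$ and
\[
\eB(S)=\sum_{u\in V}b(u)\Pr[S\text{ activates }u].
\]

\begin{definition}[$\CTVM$]
Given a budget $B>0$, call $S\subseteq V$ \emph{feasible} if $c(S)\le B$. The task is to find a feasible set of maximum benefit $\eB(S)$.
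\end{definition}

Table \ref{tab:symbols} collects the notation. There are at most $M$ nonempty feasible sets. We assume $\OPT>0$ and $0<\epsilon<\alpha$, since otherwise the empty set already has the required ratio. Throughout, $0<\delta<1$.

\begin{table}[h]
\caption{Table of symbols}\label{tab:symbols}
\centering
\begin{tabular}{l@{\quad}l}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$S^*$, $\OPT$ & a fixed optimal set, and $\eB(S^*)$\\
$\alpha$, $\beta$ & $1-1/\sqrt e=0.3934\ldots$, and $\alpha-\epsilon$\\
$k_{max}$ & the largest size of a feasible set\\
$M$ & $k_{max}\cdot\max_{1\le k\le k_{max}}\binom nk$\\
$\gamma(u)$ & $1-\prod_{(v,u)\in E}(1-p(v,u))$, the probability of a live edge into $u$\\
$\Gamma$, $\Phi$, $\rho$ & $\sum_u b(u)$, \ $\sum_u\gamma(u)b(u)$, \ and $\Phi/\Gamma$\\
$w(S)$ & $\sum_{u\in S}(1-\gamma(u))b(u)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Importance Benefit Sampling}

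Choose a source $u$ with probability $b(u)/\Gamma$, independently of the live edges. The set $Q$ of nodes that reach $u$ along live edges is a \emph{benefit sample}. It contains a node other than $u$ exactly when some edge into $u$ is live, so $\Pr[|Q|\ge2]=\rho$. An \emph{importance sample} $R$ is distributed as $Q$ conditioned on $|Q|\ge2$.

It can be drawn without rejection \cite{skis,ivm}. Pick $u$ with probability $\gamma(u)b(u)/\Phi$, and list its in-neighbours as $v_1,v_2,\dots$. Declare $(v_i,u)$ to be the first live edge into $u$ with probability $p(v_i,u)\prod_{j<i}(1-p(v_j,u))/\gamma(u)$. Then search backwards, tossing the usual coin for each edge that is still undecided.

\begin{lemma}\label{lem:est}
For every $S\subseteq V$ we have $\eB(S)=w(S)+\Phi\Pr[R\cap S\ne\emptyset]$, where the last term is absent if $\Phi=0$.
\end{lemma}
\begin{proof}
The set $S$ activates the source exactly when it meets $Q$, so $\eB(S)=\Gamma\Pr[Q\cap S\neq\emptyset]$. The outcomes with $|Q|=1$ contribute $w(S)$. The others contribute $\Gamma\rho\Pr[R\cap S\ne\emptyset]$. \qed
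\end{proof}

Suppose $\Phi>0$. Let $R_1,R_2,\dots$ be independent importance samples, and put $R_0=\emptyset$. Let $X_j(S)$ be $1$ if $S$ meets $R_j$ and $0$ otherwise. Define
\[
Z_j(S)=\frac{w(S)}{\Phi}+X_j(S),\qquad F_t(S)=\sum_{j=0}^tZ_j(S).
\]
We call $F_t(S)$ the \emph{score} of $S$ after $t$ samples. By Lemma \ref{lem:est},
\begin{equation}\label{eq:mean}
\eE[Z_j(S)]=\eB(S)/\Phi\qquad(j\ge1).
\end{equation}
The score is a nonnegative additive function plus a coverage count. Hence it is monotone and submodular, with $F_t(\emptyset)=0$. The free term $j=0$ only serves to let the algorithm stop without sampling, which is needed because \eqref{eq:target} can be arbitrarily small.

\section{Threshold-based Viral Marketing Algorithm}

\textit{\textbf{Algorithm description.}}
The subroutine $\IGA(f)$ is the usual budgeted greedy algorithm for a set function $f$. It starts by accepting the set $V_0$ of nodes of cost zero. It then repeatedly examines the unexamined node of largest \emph{density}, meaning marginal gain over the accepted set divided by cost, and accepts it if it fits in the budget. It returns the accepted set or the best feasible singleton, whichever has the larger value.

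Threshold $\IVM$ ($\TIVM$, Algorithm \ref{alg:main}) doubles the number of samples until the greedy solution has a large enough score.

\begin{algorithm}[h]
\KwIn{A $\CTVM$ instance and parameters $\epsilon,\delta$}
\KwOut{A feasible seed set}
\lIf{$\Phi=0$}{\Return $\IGA(w)$}
$\Lambda\leftarrow\epsilon^{-2}\ln(2M/\delta)$\;
\For{$t=0,1,2,4,8,\dots$}{
Draw those of $R_1,\dots,R_t$ that have not been drawn yet\;
$S_t\leftarrow\IGA(F_t)$\;
\lIf{$F_t(S_t)\ge\Lambda$}{\Return $S_t$}
}
\caption{$\TIVM$ algorithm}\label{alg:main}
\end{algorithm}

\noindent\textit{\textbf{Theoretical analysis.}}
We first state the one result we quote, and then prove the guarantee of $\IGA$.

\begin{lemma}[Ville's inequality \cite{ville}]\label{lem:ville}
If $W_0,W_1,\dots$ is a nonnegative supermartingale and $K>0$, then $\Pr[\exists t: W_t\ge K]\le\eE[W_0]/K$.
\end{lemma}

\begin{lemma}[Greedy ratio]\label{lem:greedy}
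Let $f$ be monotone and submodular with $f(\emptyset)=0$. Then $f(\IGA(f))\ge\alpha f(O)$ for every feasible set $O$.
\end{lemma}
\begin{proof}
We may assume $f(O)>0$ and rescale so that $B=f(O)=1$. Suppose that the output has value $A<\alpha$. Lay the accepted nodes in order along $[0,1]$, each on a right-open interval whose length is its cost. Let $d(x)$ be the density at which the node covering $x$ was accepted, or $0$ if no node covers $x$. Put $h(x)=f(V_0)+\int_0^xd(z)\,dz$, so that $0\le h\le A$. For $x\in[0,1]$,
\begin{equation}\label{eq:density}
f(Y)\le h(x)+c(Y)\,d(x)\quad\text{if every node of $Y$ costs at most $1-x$.}
\end{equation}
Indeed, let $P$ be the set accepted before the node covering $x$, or the final accepted set if there is no such node. Then $c(P)\le x$ and $f(P)\le h(x)$. No node of $Y$ has been rejected at that point, as it would have fitted. So every node of $Y\setminus P$ is unexamined and has density at most $d(x)$. Monotonicity and submodularity give \eqref{eq:density}.

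Let $o$ be a costliest node of $O$ and $s=\min\{\frac12,1-c(o)\}$. On $[0,s]$, \eqref{eq:density} with $Y=O$ gives $1\le h+d$. Thus $e^x(1-h(x))$ is nonincreasing there, and $h(s)\ge1-e^{-s}$. Since $A<\alpha$, we have $s=1-c(o)<\frac12$.

Now take $Y=O\setminus\{o\}$, so that $c(Y)\le s$ and $f(Y)\ge1-f(\{o\})\ge1-A$. On $[s,1-s]$, \eqref{eq:density} gives $s\,d(x)\ge1-2A>\frac15$. As $se^{-s}\le1/e<\frac25$, this implies $d(x)>e^{-s}/2$. Using $s+\frac12\le e^{s-1/2}$, we reach the contradiction
\[
A\ge h(1-s)\ge1-e^{-s}+(1-2s)\frac{e^{-s}}2=1-\Big(s+\frac12\Big)e^{-s}\ge\alpha .
\]
\qed
\end{proof}

If $\Phi=0$, then $\eB=w$ and line 1 returns an $\alpha$-approximation without sampling. In the next two proofs we therefore assume $\Phi>0$.

\begin{theorem}[Approximation ratio]\label{thm:ratio}
With probability at least $1-\delta$, $\TIVM$ returns a feasible set $S$ with $\eB(S)\ge(1-1/\sqrt e-\epsilon)\OPT$.
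\end{theorem}
\begin{proof}
Fix a feasible set $S$ with $\eB(S)<\beta\,\OPT$. For all $t\ge0$ let
\[
W_t=(1+\epsilon)^{F_t(S)}\,(1-\beta\epsilon)^{F_t(S^*)} .
\]

\emph{$W_t$ is unlikely ever to be large.} Put $a=(w(S)-\beta w(S^*))/\Phi$ and $D_t=X_t(S)-\beta X_t(S^*)$. By \eqref{eq:mean} and the choice of $S$, we have $a+\eE[D_t]<0$ for $t\ge1$. Since $1+z\le e^z$ and $X_t$ takes only the values $0$ and $1$,
\[
\frac{W_t}{W_{t-1}}\le e^{\epsilon a}\big(1+\epsilon X_t(S)\big)\big(1-\beta\epsilon X_t(S^*)\big)\le e^{\epsilon a}(1+\epsilon D_t).
\]
The ratio $W_t/W_{t-1}$ depends only on $R_t$, and its mean is at most $e^{\epsilon(a+\eE[D_t])}\le1$. So $(W_t)$ is a nonnegative supermartingale. Also $a<-\eE[D_1]\le\beta$, whence $W_0\le e^{\epsilon a}\le2$. By Lemma \ref{lem:ville},
\begin{equation}\label{eq:ville}
\Pr[\exists t: W_t\ge2M/\delta]\le\delta/M .
\end{equation}

\emph{$W_t$ is large if $S$ is returned.} Bernoulli's inequality, together with $1/\alpha>\frac52$ and $\epsilon^2<\frac12$, gives
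\[
(1+\epsilon)(1-\beta\epsilon)^{1/\alpha}\ge(1+\epsilon)\Big(1-\epsilon+\frac{\epsilon^2}\alpha\Big)\ge1+\frac32\epsilon^2\ge e^{\epsilon^2}.
\]
If $S$ is returned after $t$ samples, then $F_t(S)\ge\Lambda$, and $F_t(S^*)\le F_t(S)/\alpha$ by Lemma \ref{lem:greedy}. Hence $W_t\ge e^{\epsilon^2F_t(S)}\ge e^{\epsilon^2\Lambda}=2M/\delta$.

By \eqref{eq:ville}, $S$ is returned with probability at most $\delta/M$. Only nonempty feasible sets can be returned, and there are at most $M$ of them. The union bound completes the proof, since the algorithm stops almost surely by the next theorem. \qed
\end{proof}

\begin{theorem}[Number of samples]\label{thm:samples}
The expected number of samples drawn by $\TIVM$ is at most
\[
\frac{6\,\rho\,\Gamma\ln(2M/\delta)}{\epsilon^2\,\OPT}.
\]
In particular, it is $O(\frac{\rho n\log(M/\delta)}{\epsilon^2\OPT})$ when benefits are at most $1$ and $\delta<\frac12$.
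\end{theorem}
\begin{proof}
Let $\sigma\in\{0,1,\dots,\infty\}$ be the first $t$ with $F_t(S^*)\ge\Lambda/\alpha$. By Lemma \ref{lem:greedy}, the stopping test succeeds in any round with $t\ge\sigma$. So at most $2\sigma$ samples are drawn.

For every integer $t$ with $1\le t\le\sigma$ we have
\[
\sum_{j=1}^tZ_j(S^*)=F_{t-1}(S^*)+X_t(S^*)\le\Lambda/\alpha+1 .
\]
The event $\{\sigma\ge j\}$ is independent of $R_j$, and all terms are nonnegative. Hence \eqref{eq:mean} gives Wald's identity, and with it the bound
\begin{equation}\label{eq:wald}
\frac{\OPT}{\Phi}\,\eE[\sigma]=\sum_{j\ge1}\Pr[\sigma\ge j]\,\eE[Z_j(S^*)]=\eE\Big[\sum_{j=1}^{\sigma}Z_j(S^*)\Big]\le\frac\Lambda\alpha+1 .
\end{equation}
Finally, $\Phi=\rho\Gamma$, and $\Lambda\ge\alpha^{-2}\ln2>4$ gives $2(\Lambda/\alpha+1)\le6\Lambda$. \qed
\end{proof}

\section{Comparison with $\IVM$}

In this section we show that the test of $\IVM$ is also, in effect, a threshold on the score, and that the printed threshold is too low.

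\subsection{The stopping test}

$\IVM$ uses $T=N_1,2N_1,4N_1,\dots$ samples, where $N_1=\lceil\epsilon^{-2}\ln(1/\delta)\rceil$. In each round it computes $S=\IGA(\hB)$ for $\hB=\frac\Phi T\sum_{j=1}^TZ_j$. It stops when two functions $f_l,f_u$ satisfy $f_l\ge\beta f_u$, or when $T$ reaches a cap $N_{max}$. These functions involve a variance parameter $p\in[0,\rho]$ and a confidence parameter $\ell$ (called $c$ in \cite{ivm}), whose printed value is
\[
\ell=\ln\big(3\lceil\log_2(N_{max}/N_1)\rceil/\delta\big).
\]
Let $y=\sum_{j=1}^TZ_j(S)$, which is the score without its free term. With $q=p/\rho$ and $r=\ell/3-q\ell$, the definitions in Lemmas 6 and 7 of \cite{ivm} read
\begin{align*}
\tfrac T\Phi f_l&=y-\max\Big\{\ell/3,\ r+\sqrt{r^2+2q\ell y}\Big\},\\
\tfrac T\Phi f_u&=y/\alpha-q\ell+\sqrt{q^2\ell^2+2q\ell y/\alpha}.
\end{align*}

\begin{lemma}\label{lem:test}
\emph{(a)} If $y\ge4\ell/\epsilon^2$, the test succeeds. \emph{(b)} If $p=\rho$ and the test succeeds, then $y\ge\ell/(10\epsilon^2)$.
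\end{lemma}
\begin{proof}
(a) We have $\frac T\Phi f_l\ge y-2\ell/3-\sqrt{2\ell y}\ge(1-\epsilon)y$ and $\frac T\Phi f_u\le y/\alpha+\sqrt{2\ell y/\alpha}\le(1+\epsilon)y/\alpha$. So $f_l/f_u\ge\alpha(1-2\epsilon)\ge\beta$.

(b) Put $\eta=\epsilon/\alpha<1$. As $\frac T\Phi f_u\ge y/\alpha$, success gives $\frac T\Phi f_l\ge(1-\eta)y$. Hence $y>0$ and $\sqrt{4\ell^2/9+2\ell y}\le\eta y+2\ell/3$. Squaring yields $\eta^2y\ge2\ell-4\eta\ell/3\ge2\ell/3$, and $2\alpha^2/3>1/10$. \qed
\end{proof}

\begin{corollary}\label{cor:ivm}
For any $p\in[0,\rho]$ and $\ell\ge1$, the expected number of samples drawn by $\IVM$ is at most $N_1+2+O(\frac{\rho\Gamma\ell}{\epsilon^2\OPT})$. With $p=\rho$, $\ell=10\ln(2M/\delta)$ and no cap, $\IVM$ returns a $(1-1/\sqrt e-\epsilon)$-approximation with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Define $\sigma$ as in Theorem \ref{thm:samples}, with $4\ell/\epsilon^2$ in place of $\Lambda$. Since $\sum_{j=1}^TZ_j\ge F_{T-1}$, Lemmas \ref{lem:greedy} and \ref{lem:test}(a) show that the test succeeds once $T\ge\sigma+1$. So at most $N_1+2(\sigma+1)$ samples are drawn, and \eqref{eq:wald} bounds $\eE[\sigma]$.

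With the stated parameters, Lemma \ref{lem:test}(b) shows that the output has $y\ge\Lambda$. The proof of Theorem \ref{thm:ratio} now applies to the score without its free term. The only change is that $W_0=1$. \qed
\end{proof}

The term $N_1$ cannot be dropped for $\IVM$, which draws its first batch however small $\rho$ is. Theorem \ref{thm:samples} has no such term.

\subsection{A counterexample for the printed parameters}

The printed $\ell$ lacks a term of order $\ln M$. It comes from a confidence bound for a fixed set, which \cite{ivm} applies to a set chosen from the same samples.

\begin{proposition}\label{prop:false}
Fix $\epsilon\in(0,\alpha)$ and $\delta\in(0,1)$. There is a sequence of instances on which every run of $\IVM$, with its printed parameters, returns a set of benefit $o(\OPT)$.
\end{proposition}
\begin{proof}
Take $k$ disjoint stars, each with edges of probability $\frac12$ from its centre to $k$ leaves. Leaves have benefit $1$, centres have benefit $0$, all costs are $1$, and $B=k$. The set of centres is feasible, has benefit $k^2/2$, and meets every sample. Hence $\OPT\ge k^2/2$, and $y\ge\alpha T$ in every round by Lemma \ref{lem:greedy}.

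The cap in \cite{ivm} is $O(\Phi\log(M/\delta)/(\epsilon^2L))$, where $L=k$ is the largest value of $\sum_{u\in S}b(u)$ over feasible sets $S$. This is polynomial in $k$, so $\ell=O(\log\log k)$. By Lemma \ref{lem:test}(a), every run ends with $T=O(\log\log k)$.

Each sample contains exactly one centre. A centre that lies in no sample has marginal gain zero, while every unselected leaf has positive gain through $w$. So the output contains at most $T$ centres and at most $k$ leaves. Its benefit is at most $Tk/2+k=o(k^2)$. \qed
\end{proof}

\section{Conclusion}

We proved that $\CTVM$ can be approximated within $1-1/\sqrt e-\epsilon$, with probability $1-\delta$, from at most $6\rho\Gamma\ln(2M/\delta)/(\epsilon^2\OPT)$ importance samples in expectation. This is the guarantee stated in \cite{ivm}, obtained with a corrected stopping rule. The proof uses the diffusion model only through \eqref{eq:mean} and the greedy algorithm only through its ratio. We ran no experiments, and it remains to be measured how much of the speed-up reported for $\IVM$ survives the higher threshold.

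\end{document}
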